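\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}

\title{Responsive Matrix Control Barrier Functions for Sampled-Data Systems with Bounded Adversarial Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existing adversarial safety theorem for sampled-data matrix control barrier functions needs a worst adversarial input in the semidefinite order, and one control input that overcomes it. This paper removes both requirements. Under the same regularity assumptions and with the same margin, it suffices that every adversarial input has some response. A memoryless filter with one linear matrix inequality then stays feasible and safe for all time, without observing the adversary, from every safe state outside a boundary layer proportional to the sampling period. With three times the margin, a state can be kept safe forever exactly when it can be kept safe for one period. In the worst case over systems with given rate bounds, the layer is optimal, and the margin is optimal within a factor of four as the period tends to zero. For compact safe sets that are the closure of their strictly safe states, the response condition is necessary apart from a borderline case. The filter is extended to a bounded number of unidentified adversaries and to high relative degree.
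\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) enforce a state constraint through a pointwise constraint on the input \cite{ames}. Matrix CBFs (MCBFs) do this for constraints of the form $H(x)\succeq0$, such as network connectivity or a conjunction of scalar constraints \cite{ong}. Recent work treats high relative degree \cite{homcbf} and gives a decay condition that is complete at the boundary \cite{mod}. These MCBF results concern continuous feedback with no adversary.

For scalar CBFs, zero-order-hold inputs are analyzed in \cite{breeden} and adversarial agents in \cite{up}. Usevitch \cite{usevitch} brought both features to MCBFs. His theorem states that the safe set is invariant if, at each state, the normal agents can satisfy the barrier inequality against the worst adversarial input with a margin proportional to the sampling period.

Three difficulties remain. First, the semidefinite order is partial, so a worst input need not exist. Second, the natural repair asks for one control input that works against all adversarial inputs at once, as in the vector-valued robust CBFs of \cite{freire}. Such robust matrix inequalities are NP-hard to check \cite{nem}. They can also fail, however strong the actuators are, in systems that are easily kept safe (Proposition~\ref{prop:layer}). Finally, \cite{usevitch} takes the identities of the adversaries as known, and requires both groups of agents to have the same relative degree.

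We address these difficulties by reversing the quantifiers. We ask only that each adversarial input have a response, which may depend on that input. The controller cannot apply this response, since it commits to its input first. We show that the existence of responses nevertheless keeps a simple filter feasible along every closed-loop trajectory.

Several earlier ideas underlie this approach. The reversed quantifiers are those of discriminating domains \cite{aubin} and of stable sets in positional differential games, where sampled feedback achieves approximate invariance on finite horizons \cite{ks}. Responses to past play also drive the approachability algorithm of \cite{bs}. The closest precedent is due to Blanchini, Rinaldi and Ukovich \cite{bru1,bru2}. For discrete-time buffers $x^+=x+Bu+Ed$ with box constraints, they showed that one safe step suffices for perpetual safety when every demand can be cancelled. We establish this phenomenon for nonlinear dynamics and possibly nonconvex matrix constraints, with safety between samples.

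Let $\Delta$ be the sampling period and $c\le1/\Delta$ the decay rate in the barrier inequality. Let $\ell$ bound the rate at which the Lie derivatives of $H$ change along trajectories, and let $\kappa$ bound the adversary's effect on $\dot H$. For compact convex input sets, the contributions are the following.
\begin{itemize}
\item If responses exist with margin $\Delta(\ell+c\kappa)$, one $p\times p$ linear matrix inequality (LMI) gives recursive feasibility and safety against all measurable adversarial signals, whenever $H(x_0)\succeq\kappa\Delta I$ (Theorem~\ref{thm:main}). The margin is no larger than that of \cite{usevitch}, whose relative-degree-one theorems we recover with at most half of their margin (Corollary~\ref{cor:compare}).
\item With margin $\Delta(3\ell+c\kappa)$, we identify the largest set from which any sampled-data controller is safe (Theorem~\ref{thm:max}). For compact safe sets we give a converse, with one borderline case left open (Theorem~\ref{thm:converse}).
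\item No controller can guarantee a layer thinner than $\kappa\Delta$ for all systems in the class. As $\Delta\to0$, none can work for all of them with a margin $\vartheta\Delta$, $\vartheta<\ell/4+c\kappa$ (Propositions~\ref{prop:layer} and~\ref{prop:margin}).
\item We extend the filter to a bounded number of unidentified adversaries, given a test for deviation from commanded motion (Theorem~\ref{thm:anon}). We also treat high relative degree, allowing the adversary to enter at a lower order (Theorem~\ref{thm:high}).
\end{itemize}

\section{Notation and Problem Formulation}

We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices and $\succeq$ for the semidefinite order. Vectors carry the Euclidean norm, matrices the spectral norm, and linear maps the induced norm. Thus $\|M\|\le\sigma$ means $-\sigma I\preceq M\preceq\sigma I$ for $M\in\mathbb S^p$. Lie derivatives of matrix-valued functions are taken entrywise.

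\subsection{Problem Formulation}

Agent $i\in\{1,\dots,N\}$ obeys $\dot x^i=f^i(x^i)+g^i(x^i)\mu^i$. The functions $f^i,g^i$ are locally Lipschitz, and $\mu^i$ lies in a nonempty compact convex set $\mathcal U^i$. Stacking the agents gives
\begin{equation}\label{eq:dyn}
\dot x=F(x)+G(x)\mu,\quad x\in\R^n,\quad \mu\in\mathcal U=\textstyle\prod_i\mathcal U^i .
\end{equation}
The agents in a set $\mathcal A$ are adversarial and the others are normal. We split $\mu=(u,w)\in U\times W$ into normal and adversarial inputs. If $\mathcal A=\emptyset$, then $W$ is a single point.

Let $t_k=k\Delta$ and $x_k=x(t_k)$. A \emph{controller} chooses $u_k\in U$ from the history up to $t_k$ and holds it on $[t_k,t_{k+1})$. An \emph{adversarial signal} is any measurable function $w:[0,\infty)\to W$. Adversaries may therefore collude, know $u_k$, and change their inputs between samples.

For a continuously differentiable $H:\R^n\to\mathbb S^p$, the safe set is
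\[
S=\{x\in\R^n:H(x)\succeq0\},
\]
and $D$ is an open set containing $S$. A controller is \emph{safe from} $x_0$ if, for every adversarial signal, the solution exists and lies in $S$ for all $t\ge0$. Let $X_\infty$ be the set of states from which some controller is safe.

\begin{problem}
Determine $X_\infty$, and give a convex program whose solutions form a safe controller.
\end{problem}

\subsection{Preliminaries and the Existing Guarantee}

Write $\dot H(x,u,w)=\mathcal L_FH(x)+\mathcal L_GH(x)(u,w)$. Let $w^\circ$ be the point of $W$ of least norm, and set
\begin{align*}
A(x,u)&=\dot H(x,u,w^\circ),\\
C(x,w)&=\mathcal L_GH(x)(0,w-w^\circ).
\end{align*}
Then $\dot H=A+C$, both terms are affine in their inputs, and $C(x,w^\circ)=0$.

We refer to the standing assumptions of \cite{usevitch} as (R). They require that $H$, $\mathcal L_FH$ and $\mathcal L_GH$ be Lipschitz on $D$, with constants $L_H,L_{FH},L_{GH}$, and that $\|F\|\le b_F$ and $\|G\|\le b_G$ on $D$, with $b_F,b_G>0$. With $b_u=\max_{\mu\in\mathcal U}\|\mu\|$, put
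\begin{equation}\label{eq:delta}
\begin{gathered}
L=L_{FH}+L_{GH}b_u,\qquad b=b_F+b_Gb_u,\\
\delta=\Delta(L+cL_H)b .
\end{gathered}
\end{equation}
Theorem~2 of \cite{usevitch} gives invariance of $S$ when, for some $c>0$, the inequality
\begin{equation}\label{eq:old}
\dot H(x,u,w_{\min}(x))+cH(x)\succeq\delta I
\end{equation}
is solvable for $u\in U$ at each $x\in D$ and is enforced at the samples. Theorem~1 there is the case $\mathcal A=\emptyset$.

In \eqref{eq:old}, $w_{\min}(x)$ minimizes the matrix $C(x,\cdot)$. For it to represent the worst case, it must satisfy
\begin{equation}\label{eq:least}
C(x,w)\succeq C(x,w_{\min}(x))\quad\text{for all }w\in W.
\end{equation}
Such a point always exists for $p=1$. For $p>1$ it need not: there is none when $W=[-1,1]$ and $C(x,w)=wM$ with $M$ indefinite.

We use two classical facts. By Finsler's lemma \cite{finsler}, if $Q\succeq0$ and $M\in\mathbb S^p$ is positive definite on $\ker Q$, then $M+cQ\succ0$ for all large $c$. By the minimax theorem \cite{sion}, $\max\min=\min\max$ for a function that is affine in each of two variables ranging over nonempty compact convex subsets of Euclidean spaces.

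\section{Main Results}

Subsection~\ref{sec:hold} treats one sampling interval, and Subsection~\ref{sec:adv} proves the main theorem. Subsections~\ref{sec:max} and~\ref{sec:sharp} examine how far it can be improved. The last two subsections treat unidentified adversaries and high relative degree.

\subsection{Zero-Order-Hold Matrix Barrier Conditions}\label{sec:hold}

The following assumption is in force throughout.

\begin{assumption}\label{as}
There are constants $b>0$ and $\ell,\kappa\ge0$ such that:
\begin{enumerate}
\item[(a)] $\|F(x)+G(x)\mu\|\le b$ on $D\times\mathcal U$;
\item[(b)] for every solution $x(\cdot)$ of \eqref{eq:dyn} in $D$ and every fixed $(u,w)\in U\times W$, the maps $t\mapsto\dot H(x(t),u,w)$ and $t\mapsto C(x(t),w)$ are $\ell$-Lipschitz;
\item[(c)] $C(x,w)\succeq-\kappa I$ on $S\times W$.
\end{enumerate}
\end{assumption}

This is implied by (R). Indeed, $\langle w^\circ,w-w^\circ\rangle\ge0$ gives $\|w-w^\circ\|\le\|w\|\le b_u$, so one may take
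\begin{equation}\label{eq:const}
\ell=Lb,\quad\kappa=L_Hb,\quad\text{and then}\quad\delta=\Delta(\ell+c\kappa).
\end{equation}

For a gain $a\in(0,1/\Delta]$, define
\[
P(x,u)=A(x,u)+aH(x)-\tfrac12\ell\Delta I .
\]
For $x\in S$ we consider two sets of inputs:
\begin{align*}
K_0(x)&=\{u\in U:P(x,u)\succeq\kappa I\},\\
K_1(x)&=\{u\in U:P(x,u)+C(x,w)\succeq0\ \ \forall w\in W\}.
\end{align*}
Both are compact and convex, and $K_0(x)\subseteq K_1(x)$. The first is given by a single LMI. Let $X_j=\{x\in S:K_j(x)\ne\emptyset\}$.

The next lemma is a robust matrix form of the scalar estimate in \cite[Thm.~3]{breeden}.

\begin{lemma}\label{lem:hold}
Let $u\in U$ be constant, let $w(\cdot)$ be an adversarial signal, and put $\bar w_t=\frac1t\int_0^tw(\tau)\,d\tau\in W$. As long as the solution from $x_0$ stays in $D$,
\begin{equation}\label{eq:taylor}
\|H(x(t))-H(x_0)-t\dot H(x_0,u,\bar w_t)\|\le\tfrac12\ell t^2 .
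\end{equation}
If $x_0\in S$ and $u\in K_1(x_0)$, the solution exists and lies in $S$ on $[0,\Delta]$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as}(b),
\[
\|\dot H(x(\tau),u,w(\tau))-\dot H(x_0,u,w(\tau))\|\le\ell\tau .
\]
Since $\dot H$ is affine in $w$, integration gives \eqref{eq:taylor}. If $u\in K_1(x_0)$, then $\dot H(x_0,u,\bar w_t)\succeq-aH(x_0)+\frac12\ell\Delta I$. For $t\le\Delta$ this yields
\[
H(x(t))\succeq(1-at)H(x_0)+\tfrac12\ell t(\Delta-t)I\succeq0
\]
as long as the solution stays in $D$. Suppose its maximal interval of existence in $D$ were $[0,T)$ with $T\le\Delta$. The speed is bounded and $S$ is closed, so $x(t)$ would converge to a point of $S\subset D$ as $t\to T$. The solution could then be continued in $D$, a contradiction.
\end{proof}

Lemma~\ref{lem:hold} gives safety for as long as the chosen input set is nonempty. Both sets can be empty at points of $S$, so we must show that the closed loop is never sampled at such a point.

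\subsection{Adversarial Robustness for Responsive Matrix Control Barrier Functions}\label{sec:adv}

\begin{definition}\label{def}
Let $c,\eps\ge0$. The function $H$ is a \emph{$(c,\eps)$-responsive MCBF} if for every $x\in S$ and every $w\in W$ there is a $v\in U$ with
\begin{equation}\label{eq:resp}
\dot H(x,v,w)+cH(x)\succeq\eps I .
\end{equation}
We call $v$ a \emph{response} to $w$ at $x$.
\end{definition}

The following lemma is the key step. It mixes the previous input with a response to the adversary's previous average input. The weights are chosen so that the adversary's contribution cancels as a matrix.

\begin{lemma}\label{lem:exchange}
Let $H$ be $(c,\eps)$-responsive. Suppose that $c\le a\le1/\Delta$ and $a\eps\ge\ell+c\kappa+\sigma$ for some $\sigma\ge0$. Then there is an $s\in[0,1]$ with the following property. If a solution with constant input $u$ and any adversarial signal runs in $S$ from $x$ at time $0$ to $x'$ at time $\Delta$, then some $u'\in U$ satisfies
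\begin{equation}\label{eq:exchange}
P(x',u')\succeq sP(x,u)+\big((1-s)\kappa+\sigma\Delta\big)I .
\end{equation}
The same $u'$ satisfies, for every $w\in W$,
\begin{multline}\label{eq:exchange2}
P(x',u')+C(x',w)\\
\succeq s\big(P(x,u)+C(x,w)-\ell\Delta I\big)+\sigma\Delta I .
\end{multline}
\end{lemma}

\begin{proof}
Put $\theta=a\Delta\in(0,1]$, $\gamma=c/a\in[0,1]$, and
\[
\beta=\frac{\theta}{1-\gamma(1-\theta)},\qquad s=1-\beta\gamma .
\]
The denominator lies in $[\theta,1]$, so $\theta\le\beta\le1$ and $0\le s\le1$. Using $\beta\gamma(1-\theta)=\beta-\theta$, we obtain
\begin{equation}\label{eq:weights}
(1-\beta)+s\theta=s,\qquad a-\beta c=sa .
\end{equation}

Let $\bar w\in W$ be the average of the adversarial signal over $[0,\Delta]$. We compare $A$ with its value at the start of the interval and $C$ with its value at the end:
\begin{align*}
A(x(t),u)&\succeq A(x,u)-\ell tI,\\
C(x(t),w(t))&\succeq C(x',w(t))-\ell(\Delta-t)I .
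\end{align*}
Adding, integrating and multiplying by $a$ gives
\begin{equation}\label{eq:step}
aH(x')\succeq aH(x)+\theta\big(A(x,u)+C(x',\bar w)-\ell\Delta I\big).
\end{equation}

Since $s\theta/\beta\in[0,1]$, the point
\[
w'=w^\circ+(s\theta/\beta)(\bar w-w^\circ)
\]
lies in $W$, and $\beta C(x',w')=s\theta C(x',\bar w)$. Let $v$ be a response to $w'$ at $x'$. By \eqref{eq:resp},
\[
\beta A(x',v)\succeq\beta\eps I-\beta cH(x')-s\theta C(x',\bar w).
\]
Set $u'=(1-\beta)u+\beta v\in U$. Using \eqref{eq:weights} and then \eqref{eq:step},
\begin{align*}
&A(x',u')+aH(x')\\
&\quad\succeq(1-\beta)\big(A(x,u)-\ell\Delta I\big)+\beta\eps I\\
&\qquad\quad+s\big(aH(x')-\theta C(x',\bar w)\big)\\
&\quad\succeq s\big(A(x,u)+aH(x)-\ell\Delta I\big)+\beta\eps I .
\end{align*}
Subtracting $\frac12\ell\Delta I$ yields
\[
P(x',u')\succeq sP(x,u)+\big(\beta\eps-\tfrac{1+s}{2}\ell\Delta\big)I .
\]
Because $\beta/a\ge\Delta$ and $\beta c/a=1-s$, the hypothesis on $\eps$ gives $\beta\eps\ge(\ell+\sigma)\Delta+(1-s)\kappa$. This proves \eqref{eq:exchange}.

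Finally, $C(x',w)$ is bounded below by both $C(x,w)-\ell\Delta I$ and $-\kappa I$. Hence
\[
C(x',w)\succeq s\big(C(x,w)-\ell\Delta I\big)-(1-s)\kappa I .
\]
Adding this to \eqref{eq:exchange} proves \eqref{eq:exchange2}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $H$ be a $(c,\eps)$-responsive MCBF. Fix $j\in\{0,1\}$ and a gain $a>0$ with
\begin{equation}\label{eq:gain}
c\le a\le1/\Delta,\qquad a\eps\ge(1+j)\ell+c\kappa .
\end{equation}
\begin{enumerate}
\item[(i)] Every $x\in S$ with $H(x)\succeq(\kappa/a)I$ lies in $X_0\subseteq X_1$.
\item[(ii)] Let $x_0\in X_j$, and let each $u_k$ be chosen arbitrarily in $K_j(x_k)$. Then, for every adversarial signal, $K_j(x_k)\neq\emptyset$ for all $k$, and $x(t)\in S$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A response $v$ to $w^\circ$ at $x$ satisfies
\begin{align*}
P(x,v)&\succeq(a-c)H(x)+(\eps-\tfrac12\ell\Delta)I\\
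&\succeq\big(\kappa+\eps-c\kappa/a-\tfrac12\ell\Delta\big)I\succeq\kappa I,
\end{align*}
because $\eps-c\kappa/a\ge\ell/a\ge\ell\Delta$.

(ii) Suppose $x_k\in X_j$ and $u_k\in K_j(x_k)$. By Lemma~\ref{lem:hold}, the solution stays in $S$ on $[t_k,t_{k+1}]$. Apply Lemma~\ref{lem:exchange} with $\sigma=j\ell$. If $j=0$, then \eqref{eq:exchange} gives $P(x_{k+1},u')\succeq\kappa I$. If $j=1$, then \eqref{eq:exchange2} gives
\[
P(x_{k+1},u')+C(x_{k+1},w)\succeq(1-s)\ell\Delta I\succeq0
\]
for all $w\in W$. In both cases $x_{k+1}\in X_j$, and induction completes the proof.
\end{proof}

For $j=0$, a safe controller is obtained by solving the following program at each sample:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{u\in U}\ \ &\|u-u_{\rm nom}\|^2\\
\text{s.t.}\ \ &A(x_k,u)+aH(x_k)\succeq(\kappa+\tfrac12\ell\Delta)I .
\end{aligned}
\end{equation}
It uses no memory and no estimate of $w$. The input $u'$ of Lemma~\ref{lem:exchange} only witnesses feasibility and is never computed. The gain $a=1/\Delta$ gives the thinnest layer, $\kappa\Delta$, and the smallest required margin, $\Delta(\ell+c\kappa)$. In particular, a crude bound $\kappa$ on the adversary costs only terms of order $\Delta$. For diagonal $H$, the theorem gives recursive feasibility for any number of simultaneous scalar barrier constraints.

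\begin{corollary}\label{cor:compare}
Assume (R), use the constants \eqref{eq:const}, and let $\emptyset\ne S\ne\R^n$.
\begin{enumerate}
\item[(i)] If $H$ is $(c,\delta)$-responsive, then Theorem~\ref{thm:main} applies with $j=0$ and $a=1/\Delta$.
\item[(ii)] Suppose that on $S$ a least input \eqref{eq:least} exists and \eqref{eq:old} is solvable. Then $H$ is $(c,\delta)$-responsive. For each $a\in[c,1/\Delta]$, the set $K_1(x)$ contains every solution of \eqref{eq:old}, and any choice $u_k\in K_1(x_k)$ is safe from every point of $S$. For $a=c$, the constraint defining $K_1$ is \eqref{eq:old} with $\delta$ replaced by $\frac12\ell\Delta\le\frac12\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:const}, only $c\Delta\le1$ needs proof. The set $S$ has a boundary point $x$. The function $H$ is not constant near $x$, so $\kappa=L_Hb>0$. Evaluating \eqref{eq:resp} on a unit vector of $\ker H(x)$ gives $\delta\le\|\dot H\|\le\kappa$. Since $\delta\ge c\Delta\kappa$, we get $c\Delta\le1$.

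(ii) By \eqref{eq:least}, a solution of \eqref{eq:old} is a response to every $w$, and $K_1(x)$ is defined by the single input $w=w_{\min}(x)$. The inclusion follows from $aH\succeq cH$ on $S$ and $\frac12\ell\Delta\le\delta$. Thus $X_1=S$, and Lemma~\ref{lem:hold} applies on every interval.
\end{proof}

\subsection{The Maximal Safe Set and a Converse}\label{sec:max}

In general, $X_\infty$ is defined by infinitely many rounds of play. For responsive MCBFs with a slightly larger margin, one round decides it. For $x\in S$, let $K_*(x)$ be the set of $u\in U$ that keep the solution from $x$ in $S$ on $[0,\Delta]$ for every adversarial signal. Let $X_*=\{x\in S:K_*(x)\ne\emptyset\}$.

\begin{theorem}\label{thm:max}
Let Assumption~\ref{as} hold, and let $H$ be $(c,\eps)$-responsive with $c\Delta\le1$ and $\eps\ge\Delta(3\ell+c\kappa)$. Take $a=1/\Delta$. Then $X_\infty=X_*$, and any choice $u_k\in K_*(x_k)$ is safe from every point of $X_*$. Moreover, every controller that is safe from $x_0$ has $x_k\in X_1$ for all $k\ge1$.
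\end{theorem}

\begin{proof}
Let $u\in K_*(x)$ and $w\in W$. Apply \eqref{eq:taylor} at $t=\Delta$ to the constant signal $w$:
\[
0\preceq H(x(\Delta))\preceq H(x)+\Delta\dot H(x,u,w)+\tfrac12\ell\Delta^2I .
\]
Dividing by $\Delta$ shows that $P(x,u)+C(x,w)\succeq-\ell\Delta I$ for all $w\in W$.

Now let $x'$ be reached from $x$ in time $\Delta$ under $u$ and an arbitrary adversarial signal. Inequality \eqref{eq:exchange2} with $\sigma=2\ell$ gives $P(x',u')+C(x',w)\succeq0$ for all $w$. Hence $x'\in X_1$, and $X_1\subseteq X_*$ by Lemma~\ref{lem:hold}. Choosing inputs from $K_*$ can therefore be continued forever, so $X_*\subseteq X_\infty$.

Conversely, an adversarial signal can be changed arbitrarily after $t_k$ without changing $u_k$. A safe controller must therefore have $u_k\in K_*(x_k)$ for all $k$. This gives $X_\infty\subseteq X_*$ and $x_{k+1}\in X_1$.
\end{proof}

Thus, after the first period, no safe controller is ever sampled at a state where $K_1$ is empty.

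We next examine the hypothesis itself. For $x\in S$, let
\[
\nu(x,u,w)=\min_{\xi\in\ker H(x),\ \|\xi\|=1}\xi^\top\dot H(x,u,w)\,\xi,
\]
with value $+\infty$ if $H(x)\succ0$, and define
\[
\nu^*=\inf_{x\in S,\ w\in W}\ \max_{u\in U}\ \nu(x,u,w).
\]
Without adversaries, such kernel conditions appear in \cite{homcbf,mod}.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as} hold and let $S$ be compact.
\begin{enumerate}
\item[(i)] If $0<\eps<\nu^*$, then $H$ is $(c,\eps)$-responsive for some $c$. Hence Theorems~\ref{thm:main} and~\ref{thm:max} apply, with $a=1/\Delta$, for all small $\Delta$.
\item[(ii)] If $\nu^*<0$, there are a ball centered in $S$ and a constant $w^*\in W$ such that no measurable normal input keeps the state in $S$ against $w^*$ from any point of the ball.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $(x,w)\in S\times W$, choose $u$ with $\nu(x,u,w)>\eps$. Finsler's lemma gives $c\ge0$ with $\dot H(x,u,w)+cH(x)\succ\eps I$. The same $u$ and $c$ work on a neighborhood of $(x,w)$. Cover $S\times W$ by finitely many such neighborhoods and take the largest $c$, which is permitted because $H\succeq0$ on $S$.

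(ii) Choose $(x^*,w^*)$ with $\max_u\nu(x^*,u,w^*)=-2\zeta<0$. Let $\mathcal Z$ be the compact convex set of matrices $Z\succeq0$ with trace one and range in $\ker H(x^*)$. Then
\[
\nu(x^*,u,w^*)=\min_{Z\in\mathcal Z}\tr\big(Z\dot H(x^*,u,w^*)\big).
\]
By the minimax theorem, one $Z\in\mathcal Z$ makes this trace at most $-2\zeta$ for all $u\in U$. By continuity and compactness of $U$, there is an $r_0>0$ such that $x\in D$ and $\tr(Z\dot H(x,u,w^*))\le-\zeta$ whenever $\|x-x^*\|\le2r_0$ and $u\in U$.

The function $h=\tr(ZH)$ is nonnegative on $S$ and vanishes at $x^*$. Take a ball about $x^*$ of radius at most $r_0$ on which $h<\zeta r_0/b$. A solution from this ball stays within $2r_0$ of $x^*$ until time $r_0/b$. Under $w^*$, it has $h<0$ at that time.
\end{proof}

If $S$ is the closure of $\{H\succ0\}$, the ball in (ii) contains a state with $H\succ0$ that is lost for every $\Delta$. No guarantee with a layer shrinking to zero is then possible. The theorem does not decide the case $\nu^*=0$.

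\subsection{Sharpness of the Layer and the Margin}\label{sec:sharp}

For a vector or scalar $\xi$, let
\[
J(\xi)=\begin{bmatrix}0&\xi^\top\\ \xi&0\end{bmatrix}.
\]
Its extreme eigenvalues are $\pm\|\xi\|$, so $zI+J(\xi)\succeq0$ exactly when $z\ge\|\xi\|$.

Let $R\ne0$ be a matrix with $d$ columns, let $\kappa=\max_{w\in[-1,1]^d}\|Rw\|$, and let $0\le\eps<\kappa$ and $M\ge1$. Consider a normal agent with state $(y,z)$ and an adversary with state $\hat y$:
\begin{equation}\label{eq:ex}
\begin{gathered}
\dot y=u\in[-M,M]^d,\quad\dot z=\eps,\quad\dot{\hat y}=w\in[-1,1]^d,\\
H=zI+J(R(y-\hat y)).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:layer}
System \eqref{eq:ex} satisfies Assumption~\ref{as} with this $\kappa$ and $\ell=0$, and $H$ is $(0,\eps)$-responsive. For every $M\ge1$:
\begin{enumerate}
\item[(i)] at a state with $H=0$, no $u$ gives $\dot H\succeq0$ for all $w$;
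\item[(ii)] a state with $y=\hat y$, where $H=zI$, lies in $X_\infty$ if and only if $z\ge(\kappa-\eps)\Delta$.
\end{enumerate}
Deciding membership in $X_\infty$ for this family is coNP-hard.
\end{proposition}

\begin{proof}
Here $\dot H=\eps I+J(R(u-w))$ does not depend on the state, and $u=w$ is a response. Since $W$ is symmetric, the triangle inequality gives
\[
\max_{w\in W}\|R(u-w)\|\ge\kappa\quad\text{for every }u,
\]
with equality at $u=0$. This proves (i).

It also shows that, from $y=\hat y$, a constant signal can force $\|R(y-\hat y)\|\ge\kappa\Delta$ at time $\Delta$. So $z+\eps\Delta\ge\kappa\Delta$ is necessary. When this holds, $u=0$ is safe for one period, since $\|R(y-\hat y)\|\le\kappa t\le z+\eps t$ on $[0,\Delta]$. Theorem~\ref{thm:max} then gives (ii).

For the last claim, take $\eps=0$ and $\Delta=1$, and let $R$ be the oriented edge--vertex incidence matrix of a graph with edge set $E$. The convex function $\|Rw\|^2=\sum_{ij\in E}(w_i-w_j)^2$ is maximized at a vertex of the cube, so $\kappa^2$ is four times the maximum cut. Given an integer $k\ge1$, compute a rational $z\ge0$ with $4(k-1)\le z^2<4k$. By (ii), the corresponding state is outside $X_\infty$ exactly when some cut has at least $k$ edges. That problem is NP-complete \cite{gjs}.
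\end{proof}

By (i), this $H$ fails every robust barrier condition that asks for a single input at each safe state, whatever the decay function. Yet Theorem~\ref{thm:main} applies for every $\Delta$. By (ii), invariance of all of $S$ is impossible in general, and taking $\eps=0$ shows that the layer $\kappa\Delta$ cannot be reduced. The last claim shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time feasibility test captures $X_\infty$ exactly.

\begin{proposition}\label{prop:margin}
Fix $c,\kappa,\ell>0$ and $0<\vartheta<\ell/4+c\kappa$. For every sufficiently small $\Delta$, there is a two-agent system with $p=2$ that satisfies Assumption~\ref{as} with these $\ell,\kappa$, for which $H$ is $(c,\vartheta\Delta)$-responsive and $\{H\succeq\kappa\Delta I\}\ne\emptyset$, but $X_\infty=\emptyset$.
\end{proposition}

\begin{proof}
Choose $\ell_0\in(0,\ell)$ and an integer $m\ge1$ such that
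\[
\zeta=\ell_0/4+c\kappa-\vartheta-\ell_0/(2m)>0 .
\]
Put $V=\vartheta+\ell_0+c\kappa$, and let $\Delta$ satisfy $cV\Delta<\min\{\zeta,\ell-\ell_0\}$. For $1\le i\le m$, let $d_i(\tau)$ be the distance from $\tau$ to $i\Delta/m+\Delta\mathbb Z$. Let $\sat$ be the projection onto $[-\kappa\Delta,\kappa\Delta]$.

The normal agent has dynamics $\dot\tau=1$, $\dot y=\omega$, and
\[
\dot z=\vartheta\Delta+\frac{\ell_0\Delta}{2m}-c\sat(z)-\ell_0\sum_{i=1}^m\lambda_id_i(\tau).
\]
Its input is $u=(\omega,\lambda)$, with $|\omega|\le\kappa(1+c\Delta)$ and $\lambda$ in the probability simplex. The adversary has $\dot{\hat y}=w\in[-\kappa,\kappa]$. Set $e=y-\hat y$, $H=zI+J(e)$ and $D=\R^4$. States with $e=0$ and large $z$ have $H\succeq\kappa\Delta I$.

We have $|\dot z|\le V\Delta$. With its inputs fixed, $\dot H$ therefore changes along solutions at rate at most $\ell_0+cV\Delta\le\ell$. Also $C=-J(w)\succeq-\kappa I$ does not depend on the state. So Assumption~\ref{as} holds.

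To respond to $w$, take $\omega=w-c\sat(e)$ and put all the weight of $\lambda$ on an index with $d_i(\tau)\le\Delta/(2m)$. Then
\[
\dot H+cH\succeq\vartheta\Delta I+c\big[(z-\sat z)I+J(e-\sat e)\big].
\]
On $S$ we have $z\ge|e|$, hence $z-\sat z\ge|e-\sat e|$, so the bracket is positive semidefinite. Thus $H$ is $(c,\vartheta\Delta)$-responsive.

Suppose some controller is safe from some state. During one period, $z$ is unaffected by $w$, while the signals $w\equiv\pm\kappa$ produce final values of $e$ that differ by $2\kappa\Delta$. Therefore $z(t_{k+1})\ge\kappa\Delta$ for every $k$, and $\sat z(t)\ge\kappa\Delta-V\Delta^2$ for all $t$. Each $d_i$ has mean $\Delta/4$ over any interval of length $\Delta$, and $\lambda$ is held constant on each period. Hence
\[
z(t_{k+1})-z(t_k)\le-\Delta^2(\zeta-cV\Delta)<0
\]
for every $k$. It follows that $z(t_k)\to-\infty$, a contradiction.
\end{proof}

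\subsection{Adversaries of Unknown Identity}

Suppose now that the controller does not know the fixed set $\mathcal A$, but only a bound $|\mathcal A|\le\varphi$. For scalar CBFs, a trust-based approach to unknown identities is given in \cite{parwana}. We show that the response condition is needed only for the true set $\mathcal A$.

The controller sends a command $\mu_k\in\mathcal U$ to all agents, and the normal agents obey it. It keeps lists of exposed agents,
\[
\emptyset=\mathcal B_0\subseteq\mathcal B_1\subseteq\dots\subseteq\mathcal A .
\]
Let $\phi_k^i$ be the state that agent $i$ would reach from $x_k^i$ by obeying $\mu_k^i$ for one period. We require, for some tolerance $\eta\ge0$, that
\begin{equation}\label{eq:detect}
\sum_{i\notin\mathcal B_{k+1}}\|x^i_{k+1}-\phi^i_k\|^2\le\eta^2 .
\end{equation}
For example, listing agent $i$ as soon as $x_{k+1}^i\ne\phi_k^i$ meets all these requirements with $\eta=0$.

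Assume (R) and put $\ell=Lb$. Let $\mu^{\circ i}$ be the point of $\mathcal U^i$ of least norm. Let $\bar\kappa$ bound $\|\mathcal L_{g^i}H(x)(v-\mu^{\circ i})\|$ over all $i$, $v\in\mathcal U^i$ and $x\in S$. Define
\begin{align*}
\Pi(x,\mu)&=\dot H(x,\mu)+aH(x)-\tfrac12\ell\Delta I,\\
\kappa_{\mathcal B}&=(2\varphi-|\mathcal B|)\bar\kappa .
\end{align*}
Let $K^{\mathcal B}(x)$ be the set of $\mu\in\mathcal U$ such that $\mu^i=\mu^{\circ i}$ for $i\in\mathcal B$ and $\Pi(x,\mu)\succeq\kappa_{\mathcal B}I$. This set does not depend on $\mathcal A$.

\begin{theorem}\label{thm:anon}
In this setting, let $H$ be $(c,\eps)$-responsive for the true set $\mathcal A$. Let $a>0$ satisfy $c\le a\le1/\Delta$ and
\[
a\eps\ge\ell+2c\varphi\bar\kappa+(L+aL_H)\eta/\Delta .
\]
Suppose $H(x_0)\succeq(2\varphi\bar\kappa/a)I$, and let each $\mu_k$ be chosen in $K^{\mathcal B_k}(x_k)$. Then, for every adversarial signal, these sets are nonempty for all $k$, and $x(t)\in S$ for all $t\ge0$.
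\end{theorem}

\begin{proof}
For $\mathcal E\subseteq\mathcal A$, call the problem with adversary set $\mathcal E$ the $\mathcal E$-problem. The function $H$ is $(c,\eps)$-responsive for it: give the agents of $\mathcal A\setminus\mathcal E$ any inputs, and respond with the normal agents. Assumption~\ref{as} holds for it with $\kappa=\kappa_{\mathcal E}$, because $\kappa_{\mathcal E}\ge|\mathcal E|\bar\kappa$. Theorem~\ref{thm:main}(i) for $\mathcal E=\emptyset$ shows that $K^\emptyset(x_0)\neq\emptyset$.

Suppose $x_k\in S$ and $\mu_k\in K^{\mathcal B_k}(x_k)$, and let $\mathcal B_k\subseteq\mathcal E\subseteq\mathcal A$. Resetting one command $\mu_k^i$ to $\mu^{\circ i}$ changes $\Pi$ by at most $\bar\kappa$ in norm. After resetting all commands in $\mathcal E\setminus\mathcal B_k$, we thus have $\Pi\succeq\kappa_{\mathcal E}I$. In other words, the commands to the agents outside $\mathcal E$ belong to the set $K_0(x_k)$ of the $\mathcal E$-problem.

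Taking $\mathcal E=\mathcal A$, Lemma~\ref{lem:hold} shows that the true solution stays in $S$ on $[t_k,t_{k+1}]$. So does the solution in which all agents obey, and hence the points $\phi_k^i$ exist.

Next take $\mathcal E=\mathcal B_{k+1}$. Consider the solution from $x_k$ in which the agents of $\mathcal E$ act as they actually did and all others obey. It stays in $S$ by Lemma~\ref{lem:hold}. The agents' dynamics are decoupled, so by \eqref{eq:detect} its endpoint $\tilde x$ is within $\eta$ of $x_{k+1}$. Apply \eqref{eq:exchange} to it with $\sigma=(L+aL_H)\eta/\Delta$. This gives $\mu'\in\mathcal U$, equal to $\mu^{\circ i}$ for $i\in\mathcal E$, with
\[
\Pi(\tilde x,\mu')\succeq\big(\kappa_{\mathcal E}+(L+aL_H)\eta\big)I .
\]
Since $\Pi(\cdot,\mu')$ is $(L+aL_H)$-Lipschitz on $D$, we obtain $\mu'\in K^{\mathcal B_{k+1}}(x_{k+1})$. Induction completes the proof.
\end{proof}

With $a=1/\Delta$ and $\eta=O(\Delta^2)$, both the layer and the required margin remain of order $\Delta$.

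\subsection{High and Unequal Relative Degrees}

We return to a known set $\mathcal A$ and use the usual chain of auxiliary functions \cite{xiao,usevitch,homcbf}, with offsets for adversarial inputs that appear early. Let $\Psi_0=H$. For $1\le q\le r-1$, suppose that $\dot\Psi_{q-1}$ does not depend on $u$, and choose $c_q,\rho_q\ge0$ such that
\[
\dot\Psi_{q-1}(x,w)-\dot\Psi_{q-1}(x,w^\circ)\succeq-\rho_qI\quad\text{on }D\times W .
\]
Define
\[
\Psi_q(x)=\dot\Psi_{q-1}(x,w^\circ)+c_q\Psi_{q-1}(x)-\rho_qI,
\]
and assume that each $\Psi_q$ is continuously differentiable. Put
\[
S_Q=\{x:\Psi_q(x)\succeq0\text{ for }0\le q\le r-1\}\subseteq S .
\]
When $w$ does not appear before $u$, one may take $\rho_q=0$, which gives the chain in \cite{usevitch}.

\begin{theorem}\label{thm:high}
Lemma~\ref{lem:hold} and Theorems~\ref{thm:main} and~\ref{thm:max} remain true when $(H,S)$ is replaced by $(\Psi_{r-1},S_Q)$ in their statements, in Assumption~\ref{as}, and in all the definitions they use. In particular, responses are required only on $S_Q$, and the resulting controllers keep $H(x(t))\succeq0$ for all $t\ge0$.
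\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{lem:hold} and~\ref{lem:exchange} and of the two theorems use only three properties of the pair $(H,S)$. The set $S$ is closed and contained in $D$. The matrix $H$ is positive semidefinite on $S$. A solution in $D$ that starts in $S$ remains in $S$ for as long as $H\succeq0$.

The first two are immediate for $(\Psi_{r-1},S_Q)$. For the third, every solution in $D$ satisfies $\frac{d}{dt}\Psi_{q-1}+c_q\Psi_{q-1}\succeq\Psi_q$ almost everywhere. Hence
\[
e^{c_qt}\Psi_{q-1}(x(t))\succeq\Psi_{q-1}(x_0)+\int_0^te^{c_q\tau}\Psi_q(x(\tau))\,d\tau .
\]
If $x_0\in S_Q$ and $\Psi_{r-1}\succeq0$ on $[0,t]$, downward induction on $q$ shows that every $\Psi_q$ is positive semidefinite on $[0,t]$.
\end{proof}

For example, let a double integrator $\ddot y=u$, $|u|\le9$, follow a single integrator $\dot{\hat y}=w$, $|w|\le1$, with $H=I+J(y-\hat y)$. Taking $c_1=2$ and $\rho_1=1$ gives $\Psi_1=I+J(\xi)$, where $\xi=\dot y+2(y-\hat y)$. On $S_Q$ we have $|\xi|\le1$ and $|\dot y|\le3$. The input $u=2(w-\dot y)-\xi$ is therefore admissible, and it shows that $\Psi_1$ is $(1,1)$-responsive on $S_Q$.

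\section{Conclusion}

Sampled-data safety under a matrix constraint requires neither a worst adversarial input nor a single control input that overcomes all adversarial inputs. Under Assumption~\ref{as}, responses with a margin of order $\Delta$ keep the single-LMI filter \eqref{eq:sdp} feasible for all time, from every safe state outside a layer that is optimal in the worst case. With at most three times that margin, one sampling period determines the maximal safe set. The results assume centralized computation and exact state samples. The best coefficient of $\ell\Delta$ in the margin, which lies between $1/4$ and $1$, and the case $\nu^*=0$ remain open.

\end{document}
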